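# ON THE EXACT MINIMAX RISK AND LOCAL LINEAR ESTIMATION IN ERRORS-IN-VARIABLES MODELS WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

A regression function with bounded $r$-th derivative is estimated at an interior point of a uniform design on $[0,1]$. The design points are observed with normal errors of known variance $\sigma_n^2$. For every bounded sequence $\sigma_n$ with $n\sigma_n^{2r+1}\to\infty$ we find the asymptotic minimax risk, including its constant, for the function and its derivatives of order below $r$. The risk is determined by an obstacle problem in the complex plane, and it changes its form when $\sigma_n^2\log n$ is of order one. For $r=3$, the local naive estimator with suitably chosen weights comes arbitrarily close, in probability, to the optimal constant for the value or for the slope. The minimax risk is the same for an unknown smooth design density which is positive at the point.

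*Mathematics Subject Classifications*: 62G08, 62G20, 62C20, 31A05

*Key words and phrases*: errors in variables, local linear regression, naive estimation, total least squares, exact minimax constant, obstacle problem.

## 1. Introduction

Normal errors in the design points limit how small a neighborhood of a point $x$ can be resolved from the data. This limit determines how well the regression function and its tangent at $x$ can be estimated.

Fan and Truong (1993) used deconvolution kernels with a bandwidth of order $(\log n)^{-1/2}$. For smoothness $r$ they obtained the rate $(\log n)^{-r/2}$, which is optimal when the support of the design is not restricted. Delaigle, Fan and Carroll (2009) constructed local polynomial estimators of the function and its derivatives. For normal errors their bandwidth has the same order.

Zwanzig (2007) considered a uniform design and a regression function with Lipschitz second derivative, that is, $r=3$. She proved that the naive local linear fit with deconvolution weights estimates both $g(x)$ and $g'(x)$ with error $O_P((\log n)^{-1/2})$. She also showed that the local total least squares slope has a limit different from $g'(x)$.

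In density deconvolution, a bounded support is known to give rates in powers of $\log\log n/\log n$, see Meister (2007) and Wu and Yang (2020). Exact constants for densities on the whole line are due to Efromovich (1997) and Butucea and Tsybakov (2004). Decreasing error variances were studied by Staudenmayer and Ruppert (2004) and Delaigle (2008). Durot and Mukherjee (2024) obtained minimax rates under decreasing variances for Wasserstein deconvolution and unlinked regression, in part up to logarithmic factors.

Here we determine the exact asymptotic minimax risk at an interior point, for integer smoothness $r$. The known standard deviation $\sigma_n$ may be any bounded sequence of larger order than $n^{-1/(2r+1)}$, the usual bandwidth of regression without errors in the variables. In Zwanzig's model, with Lipschitz constant $L$, the minimax root mean squared errors for $g(x)$ and $g'(x)$ are asymptotically

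$$\frac{\pi^3L}{24}\,\bigl(x(1-x)\bigr)^{3/2}\Bigl(\frac{\log\log n}{\log n}\Bigr)^{3}
\qquad\text{and}\qquad
\frac{\pi^2L}{8}\,x(1-x)\Bigl(\frac{\log\log n}{\log n}\Bigr)^{2}.$$

For fixed variance, the order of these expressions is the one suggested by the results on densities. The contributions of this paper are the following.

- The constant is found over the whole range of variances above. The bounded support changes the rate when $\sigma_n^2\log n\to\infty$ and has no first order effect when $\sigma_n^2\log n\to0$. An obstacle problem describes the transition.
- For $r=3$ and uniform design, a change of weights makes the naive estimator rate optimal for value and slope together. Either constant can be approached, in probability, by a suitable kernel.
- For fixed and equal error variances and $g'(x)\ne0$, the total least squares line also gives the tangent at the optimal rate, once its angle is doubled.
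- A smooth design density which is positive at $x$ need not be known.

Several tools are borrowed. The Favard constants and the factor $\sqrt{x(1-x)}$ come from the approximation theory of Favard, Nikolskii and Timan, see [14]. The weights are a regularized form of the mollifier method of Louis and Maass [10]. Subharmonic envelopes are combined with Hörmander's $\bar\partial$-estimate as in the theory of Bergman kernels, see [1].

## 2. The model and methods

We observe

$$y_i=g(\xi_i)+\varepsilon_i,\qquad x_i=\xi_i+\delta_i,\qquad i=1,\dots,n. \tag{1}$$

All variables $\xi_i,\delta_i,\varepsilon_i$ are independent, and

$$\xi_i\sim U[0,1],\qquad \delta_i\sim N(0,\sigma^2),\qquad E\varepsilon_i=0,\qquad E\varepsilon_i^2\le v^2, \tag{2}$$

with fixed $v>0$. Put $I=[0,1]$. For an integer $r\ge1$ and constants $L,L_0>0$ we assume

$$g\in W_r=\bigl\{g\in C^{r-1}(I):\ |g|\le L_0,\ |g^{(r-1)}(s)-g^{(r-1)}(t)|\le L|s-t|\bigr\}. \tag{3}$$

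The derivatives up to order $r$ are then bounded uniformly in $g$. We continue $g$ to $\mathbb R$ by its Taylor polynomials of degree $r-1$ at $0$ and $1$. The known number $\sigma=\sigma_n$ satisfies

$$\sup_n\sigma_n<\infty,\qquad \ell=\log(n\sigma^{2r+1})\to\infty. \tag{4}$$

The model of [17] is covered by $r=3$ and $\sigma_n=v$.

The point $x\in(0,1)$ is fixed. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $p(t)=\int_0^1\phi_\sigma(t-\xi)\,d\xi$ for the density of $x_i$. Constants $C$ do not depend on $n$, $g$ or the laws of the $\varepsilon_i$. The symbol $O(h^\infty)$ means $O(h^j)$ for every $j$.

**The bandwidth.** For $z\in\mathbb C$ and $\tau>0$ let $d(z)=\operatorname{dist}(z,I)$ and $Q_\tau=(\tau+d^2)/2$. Consider the obstacle problem

$$u_\tau(z)=\sup\{u(z):\ u\text{ subharmonic on }\mathbb C,\ u\le0\text{ on }I,\ u\le Q_\tau\text{ on }\mathbb C\}. \tag{5}$$

Define

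$$\rho_\tau(x)=\lim_{t\downarrow0}\frac{u_\tau(x+it)}t,\qquad \tau_n=\sigma^2\ell,\qquad \Omega_n=\frac{\rho_{\tau_n}(x)}{\sigma^2}. \tag{6}$$

By Lemma 1 the limit exists and $\Omega_n\ge\sqrt\ell/\sigma$. We use the bandwidth

$$h=c/\Omega_n\qquad\text{with fixed }c>1. \tag{7}$$

Thus $h\to0$ and $h/\sigma\to0$.

**The kernels.** Let $\mathcal V$ be the space of real Schwartz functions $K$ whose Fourier transform $\Phi_K$ has compact support in $(-1,1)$. These functions are entire. Put $K_h(z)=h^{-1}K((z-x)/h)$.

A *kernel of order $m$* is an even $K\in\mathcal V$ with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<m$. For such a kernel, Taylor's formula gives a bounded, rapidly decreasing function $P=P_{K,m}$ with

$$\int Kf-f(0)=\int Pf^{(m)}\qquad\text{whenever }f^{(m-1)}\text{ is Lipschitz}. \tag{8}$$

Set $b_m(K)=\int|P|$. The Favard constants are

$$\kappa_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}},\qquad \kappa_1=\frac\pi2,\quad\kappa_2=\frac{\pi^2}8,\quad\kappa_3=\frac{\pi^3}{24}.$$

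We have $\kappa_m=\max|\mathcal E_m|$, where the Euler spline $\mathcal E_m$ is the $m$-th periodic primitive, with mean zero, of $\operatorname{sign}\sin t$.

**The weights.** A deconvolution kernel solves $\psi*\phi_\sigma=K_h$ on the whole line. We need this equation only on $I$, and only approximately. For $K\in\mathcal V$ let $\psi_K$ minimize

$$J(\psi)=\frac1{\sigma^4}\sum_{j=0}^2\int_0^1\bigl((\psi*\phi_\sigma-K_h)^{(j)}\bigr)^2+\frac1n\int\psi(t)^2\Bigl(1+\frac{(t-x)^4}{\sigma^4}\Bigr)p(t)\,dt. \tag{9}$$

The second term is a squared Hilbert norm. The first term is convex, and it is continuous in this norm by the Cauchy–Schwarz inequality and $p(t)\ge\phi_\sigma(|t|+1)$. Hence the minimizer exists and is unique. It does not depend on $L$, $L_0$ or $v$.

The **linear estimator** of $g^{(k)}(x)$ is

$$\widehat g_k(K)=\frac1{n(-h)^k}\sum_{i=1}^n\psi_{K^{(k)}}(x_i)\,y_i. \tag{10}$$

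With the weights $w_i=\psi_K(x_i)/\sum_j\psi_K(x_j)$ put $\bar x=\sum w_ix_i$ and $m_{xy}=\sum w_i(x_i-\bar x)(y_i-\bar y)$. Define $\bar y$, $m_{xx}$, $m_{yy}$ in the same way. Apart from the weights, the following estimators are those of [17]. The **local naive estimator** is

$$\widehat\beta_{naive}=\frac{m_{xy}}{m_{xx}},\qquad \widehat g_{naive}(x)=\bar y-\widehat\beta_{naive}(\bar x-x). \tag{11}$$

The **local total least squares estimator** is

$$\widehat\beta_{tls}=\frac{m_{yy}-m_{xx}+\sqrt{(m_{yy}-m_{xx})^2+4m_{xy}^2}}{2m_{xy}},\qquad \widehat g_{tls}(x)=\bar y-\widehat\beta_{tls}(\bar x-x). \tag{12}$$

A quotient with zero denominator is set equal to zero.

## 3. Main results

The proofs below use four lemmas, which are established in Section 4. We begin with the minimax risk.

**Theorem 1.** *Assume (1)–(4). Let $0\le k<r$ and $m=r-k$. Infima are taken over all estimators $T_n$.*

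1. *With the supremum taken over $g\in W_r$ and the error laws in (2),*
$$\inf_{T_n}\sup\bigl(E|T_n-g^{(k)}(x)|^2\bigr)^{1/2}=(1+o(1))\,\kappa_mL\,\Omega_n^{-m}.$$
*The same holds if the $\varepsilon_i$ are known to be $N(0,v^2)$.*

2. *If $\varepsilon_i\sim N(0,v^2)$ and $0<\gamma<1$, then*
$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{g\in W_r}P\bigl(|T_n-g^{(k)}(x)|\ge\gamma\kappa_mL\Omega_n^{-m}\bigr)\ge\tfrac12 .$$

3. *We have*
$$\Omega_n\sim\begin{cases}\sqrt\ell/\sigma&\text{if }\tau_n\to0,\\[2pt] \rho_\tau(x)/\sigma^2&\text{if }\tau_n\to\tau\in(0,\infty),\\[2pt] \ell\big/\bigl(\sqrt{x(1-x)}\,\log\tau_n\bigr)&\text{if }\tau_n\to\infty.\end{cases}$$
*In particular, $\Omega_n\sim\log n/(\sqrt{x(1-x)}\,\log\log n)$ for fixed $\sigma$.*

**Proof.** Statement 3 follows from Lemma 1.

*Upper bound.* Let $K$ have order $m$, and put $\psi=\psi_{K^{(k)}}$. Lemma 3 gives $J(\psi)=o(h^{2r})$. Since $E(y_i^2\mid\xi_i,\delta_i)\le C$, the variance of (10) is at most $Ch^{-2k}J(\psi)=o(h^{2m})$.

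The expectation of (10) is $(-h)^{-k}\int_0^1(\psi*\phi_\sigma)g$. Replacing $\psi*\phi_\sigma$ by $(K^{(k)})_h=h^k(K_h)^{(k)}$ changes it by $o(h^m)$. Extending the integral to $\mathbb R$ changes it by $O(h^\infty)$. Partial integration and (8) now give

$$\widehat g_k(K)=g^{(k)}(x)+h^m\int P(u)\,g^{(r)}(x+hu)\,du+o(h^m), \tag{13}$$

where the remainder is measured in root mean square and is uniform. The maximal risk is therefore at most $(c^mb_m(K)L+o(1))\Omega_n^{-m}$. By Lemma 2 we can choose $c$ and $K$ so that $c^mb_m(K)$ is arbitrarily close to $\kappa_m$.

*Lower bound.* Passing to subsequences, we may assume that $\tau_n$ converges in $[0,\infty]$. Take the functions $g_n$ of Lemma 4, and let $P_\pm$ be the laws of the sample under $\pm g_n$. The two events $\{|T_n\mp g_n^{(k)}(x)|\ge|g_n^{(k)}(x)|\}$ cover the sample space. The sum of their probabilities under $P_+$ and $P_-$ respectively is thus at least $1-\|P_+-P_-\|_{TV}$, which tends to $1$. This proves statement 2. Moreover,

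$$\frac12\sum_\pm E_\pm\bigl|T_n\mp g_n^{(k)}(x)\bigr|\ge|g_n^{(k)}(x)|\int\min(dP_+,dP_-)\ge(\gamma-o(1))\kappa_mL\Omega_n^{-m}.$$

Letting $\gamma\uparrow1$ completes the proof of statement 1. ∎

The next theorem sharpens the main theorem of [17].

**Theorem 2.** *Assume (1)–(4) with $r=3$. Let $h$ be given by (7), and let $K$ have order 2. The following holds uniformly in $g\in W_3$ and in the error laws.*

1. $|\widehat\beta_{naive}-g'(x)|\le\bigl(c^2b_2(K)L+o_P(1)\bigr)\Omega_n^{-2}$.
2. *If $K$ has order 3, then also* $|\widehat g_{naive}(x)-g(x)|\le\bigl(c^3b_3(K)L+o_P(1)\bigr)\Omega_n^{-3}$.
3. *The infima of these two constants over $c$ and $K$, taken separately, are $\pi^2L/8$ and $\pi^3L/24$. No estimator satisfies such a uniform bound with a smaller constant.*

**Proof.** Put $\psi=\psi_K$, $F=\psi*\phi_\sigma$ and
$$S_{jl}=\frac1n\sum_i\psi(x_i)(x_i-x)^jy_i^l.$$
Differentiation of the normal density gives
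$$E\psi(\xi+\delta)\delta=\sigma^2F'(\xi),\qquad E\psi(\xi+\delta)\delta^2=\sigma^2F(\xi)+\sigma^4F''(\xi).$$
For deconvolution kernels these are the identities (17) and (18) of [17]. With $t=\xi-x$ they yield

$$E\bigl(\psi(x_i)(x_i-x)\mid\xi_i=\xi\bigr)=tF+\sigma^2F',$$
$$E\bigl(\psi(x_i)(x_i-x)^2\mid\xi_i=\xi\bigr)=(t^2+\sigma^2)F+2\sigma^2tF'+\sigma^4F''.$$

Let $j\le2$ and $l\le1$. By (9), the standard deviation of $S_{jl}$ is at most $C\sigma^jJ(\psi)^{1/2}$. Replacing $F$ by $K_h$ changes $ES_{jl}$ by at most $C\sigma^2J(\psi)^{1/2}$. Both quantities are $o(\sigma^jh^3)$ by Lemma 3. Extending the integrals to $\mathbb R$ costs $O(h^\infty)$. With $\mu_2=\int u^2K(u)\,du$, partial integration gives

$$S_{00}=1+o_P(h^3),\qquad S_{10}=o_P(\sigma h^3),\qquad S_{20}=\mu_2h^2-\sigma^2+o_P(\sigma^2h^3),$$
$$S_{01}=\int K_hg+o_P(h^3),\qquad S_{11}=\int tK_hg-\sigma^2\int K_hg'+o_P(\sigma h^3).$$

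Since $K$ is even, $\int tK_hg=\mu_2h^2g'(x)+O(h^4)$. Put $\Delta=\int K_hg'-g'(x)$. Then $|\Delta|\le b_2(K)Lh^2$ by (8), and

$$m_{xx}=\mu_2h^2-\sigma^2+o_P(\sigma^2h^3), \tag{14}$$
$$m_{xy}=(\mu_2h^2-\sigma^2)g'(x)-\sigma^2\Delta+O(h^4)+o_P(\sigma h^3). \tag{15}$$

1. Because $h/\sigma\to0$, division of (15) by (14) gives $\widehat\beta_{naive}=g'(x)+\Delta+o_P(h^2)$.
2. We have $\bar x-x=o_P(h^3)$ and $\widehat\beta_{naive}=O_P(1)$. Hence $\widehat g_{naive}(x)=\int K_hg+o_P(h^3)$, and (8) applies.
3. This follows from Lemma 2 and from statement 2 of Theorem 1. ∎

The total least squares line is not the tangent, but it determines the tangent.

**Theorem 3.** *In the setting of Theorem 2, let $K$ have order 3 and let $\sigma$ be fixed. Assume $E\varepsilon_i^2=\sigma^2$ and $\sup_iE\varepsilon_i^4<\infty$. For fixed $g$ with $g'(x)\neq0$,*

1. $\widehat g_{tls}(x)=\widehat g_{naive}(x)+o_P(\Omega_n^{-3})$,
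2. $2\widehat\beta_{tls}/(1-\widehat\beta_{tls}^{\,2})=\widehat\beta_{naive}+O_P(\Omega_n^{-3})$.

**Proof.** The fourth moments allow us to treat $S_{02}$ like $S_{01}$. This gives $S_{02}=\sigma^2+g(x)^2+O_P(h^3)$, and so $m_{yy}=\sigma^2+O_P(h^3)$. In (14) and (15) we now have $\mu_2=0$.

1. In probability, $m_{xy}\to-\sigma^2g'(x)\ne0$. Thus $\widehat\beta_{tls}=O_P(1)$, and the claim follows from $\bar x-x=o_P(h^3)$.
2. The slope in (12) solves $m_{xy}(1-\beta^2)=(m_{xx}-m_{yy})\beta$. With probability tending to one, the left side of the claim therefore equals $2m_{xy}/(m_{xx}-m_{yy})$. It remains to note that $m_{xx}-m_{yy}=2m_{xx}+O_P(h^3)$. ∎

Finally we drop the assumption that the design is uniform. For fixed $C_0\ge1$, let $\mathcal F$ be the class of densities $f\in C^{r+1}(I)$ with $|f^{(j)}|\le C_0$ for $0\le j\le r+1$ and $f(x)\ge1/C_0$.

**Theorem 4.** *Statement 1 of Theorem 1 remains true if the $\xi_i$ have an unknown density $f\in\mathcal F$ and the supremum is also taken over $f$.*

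**Proof.** The lower bound holds because $\mathcal F$ contains the uniform density.

For the upper bound put $a=gf$. The density of $x_i$ is at most $C_0p$. Hence the proof of (13) applies with $a$ in place of $g$. If every $y_i$ is replaced by $1$, it applies with $f$ in place of $g$. With a kernel of order $r+1$ we obtain estimators which satisfy, uniformly in root mean square,

$$\widehat a_j-a^{(j)}(x)=O(h^{r-j})\quad(j<r),\qquad \widehat f_j-f^{(j)}(x)=o(h^{r-j})\quad(j\le r).$$

We truncate them to the known compact ranges of their targets. In particular $\widehat f_0\ge1/C_0$.

By the Leibniz rule, $g^{(k)}(x)=a^{(k)}(x)/f(x)+A$, where $A$ is a smooth function of the $a^{(j)}(x)$ with $j<k$ and the $f^{(j)}(x)$ with $j\le k$. Its plug-in estimator $\widehat A$ has error $o(h^m)$.

Further,
$$a^{(r)}=fg^{(r)}+R,\qquad R=\sum_{j<r}\binom rjg^{(j)}f^{(r-j)}.$$
The function $R$ is uniformly Lipschitz on $I$, and the plug-in estimator $\widehat R$ of $R(x)$ has error $o(1)$.

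Now let $K$ have order $m$. By (13), the statistic (10) equals

$$a^{(k)}(x)+h^m\Bigl(f(x)\,b+R(x)\int P\Bigr)+o(h^m)$$

with a number $b$ satisfying $|b|\le Lb_m(K)$. Consequently

$$\frac{\widehat g_k(K)-h^m\widehat R\int P}{\widehat f_0}+\widehat A=g^{(k)}(x)+h^mb+o(h^m).$$

Lemma 2 and $c\downarrow1$ finish the proof. ∎

## 4. Auxiliary results

For standard facts on subharmonic functions we refer to [12]. Put $\zeta(\theta)=(1-\cos\theta)/2$. The Green function of $\mathbb C\setminus I$ with pole at infinity is given by $G(\zeta(\theta))=|\operatorname{Im}\theta|$. It is subharmonic on $\mathbb C$, harmonic off $I$ and zero on $I$. From $\cosh G(z)=|z|+|z-1|$ we get

$$d\le e^G,\qquad G\le2\sqrt d,\qquad G\le\log(2+4d),\qquad \lim_{z\to x}\frac{G(z)}{|\operatorname{Im}z|}=\frac1{\sqrt{x(1-x)}}. \tag{16}$$

Limits of this kind are taken over nonreal $z$. Let $\alpha_\tau=\tau/(2\log(2+4\sqrt\tau))$.

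**Lemma 1.** *Let $\tau>0$.*

1. *The function $u_\tau$ is continuous, subharmonic, symmetric about $\mathbb R$ and zero on $I$. For every $s>0$,*
$$\max(\sqrt\tau\,d,\ \alpha_\tau G)\le u_\tau\le Q_\tau\ \text{ on }\mathbb C,\qquad u_\tau\le\frac{\tau+e^{2s}}{2s}\,G\ \text{ on }\{G\le s\}. \tag{17}$$

2. *The component $D$ of $\{u_\tau<Q_\tau\}$ which contains $I$ is bounded and simply connected, and $u_\tau$ is harmonic in $D\setminus I$. For $\xi\in(0,1)$, the quotient $u_\tau(z)/|\operatorname{Im}z|$ has a finite limit $\rho_\tau(\xi)\ge\sqrt\tau$ as $z\to\xi$.*

3. *The function $\tau\mapsto\rho_\tau(x)$ is continuous. Moreover,*
$$\rho_\tau(x)\sim\sqrt\tau\quad(\tau\to0),\qquad \rho_\tau(x)\sim\frac{\tau}{\sqrt{x(1-x)}\,\log\tau}\quad(\tau\to\infty).$$

**Proof.**

*1.* Call the functions in (5) admissible. The function equal to $\sqrt\tau\,d$ for $d\le\sqrt\tau$, and to $Q_\tau$ elsewhere, is convex and admissible. Hence $u_\tau\ge\sqrt\tau\,d$, and $u_\tau=Q_\tau$ on $\{d\ge\sqrt\tau\}$.

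By (16), $\alpha_\tau G\le\tau/2$ for $d\le\sqrt\tau$, and $\alpha_\tau G\le d^2/2$ for $d\ge\sqrt\tau$. So $\alpha_\tau G$ is admissible too. The last bound in (17) holds for every admissible function, by the maximum principle on $\{0<G<s\}$.

It follows that the upper semicontinuous regularization of $u_\tau$ is admissible. Thus it equals $u_\tau$, which is therefore subharmonic. Symmetry is clear from (5).

For lower semicontinuity we use the translation argument of Walsh [15]. Let $0<\eta<1$. For all sufficiently small $a\in\mathbb C$, the function $(1-\eta)u_\tau(\cdot+a)-\eta$ is admissible. This follows from (17) and from $(1-\eta)(d+|a|)^2\le d^2+|a|^2/\eta$. Hence $u_\tau(z)\ge(1-\eta)u_\tau(z')-\eta$ whenever $|z-z'|$ is small.

*2.* The set $O=\{u_\tau<Q_\tau\}$ is open and bounded, and it contains $I$. The Poisson modification of $u_\tau$ on a sufficiently small disc in $O\setminus I$ is admissible. So $u_\tau$ is harmonic in $O\setminus I$. The limit $\rho_\tau(\xi)$ exists by Schwarz reflection, and (17) bounds it from below.

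We now use a moving plane argument. Fix $t>0$, and let $z^*$ be the mirror image of $z$ in the line $\operatorname{Im}z=t$. Since $d(z)^2=d(\operatorname{Re}z)^2+(\operatorname{Im}z)^2$, the function $Q_\tau(z)-Q_\tau(z^*)$ is affine. Therefore

$$(Q_\tau-u_\tau)(z)-(Q_\tau-u_\tau)(z^*)$$

is subharmonic in $O\cap\{\operatorname{Im}z>t\}$. It is nonpositive on the boundary of this set, and hence inside. So $z\in O$ and $\operatorname{Im}z>t$ imply $z^*\in O$.

Consequently $O$ contains the segment $[\bar z,z]$ whenever it contains $z$. The component $D$ can thus be deformed vertically onto the interval $D\cap\mathbb R$, and it is simply connected.

*3.* For $\tau\le\tau'$, definition (5) gives $u_\tau\le u_{\tau'}\le(\tau'/\tau)u_\tau$. This proves continuity. The limit for $\tau\to\infty$ follows from (16) and (17) with $e^{2s}=\tau/\log\tau$.

For $\tau\to0$ let $b=\min(x,1-x)$, and consider the rectangle of points $x+s+it$ with $|s|\le b$ and $0\le t\le\sqrt\tau$. There $u_\tau\le\tau$, and $u_\tau=0$ on the lower side. The harmonic function

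$$\sqrt\tau\,t+\tau b^{-2}\bigl(s^2+t(\sqrt\tau-t)\bigr)$$

dominates $u_\tau$ on the boundary of the rectangle. Hence $\sqrt\tau\le\rho_\tau(x)\le\sqrt\tau\,(1+\tau/b^2)$. ∎

The next lemma is a dual form of the classical Bohr–Favard inequality, see [8]. That inequality states: if $f$ is bounded on $\mathbb R$, $f^{(m-1)}$ is Lipschitz, and the Fourier transform of $f$ vanishes in $(-1,1)$, then $\|f\|_\infty\le\kappa_m\|f^{(m)}\|_\infty$.

**Lemma 2.** *The infimum of $b_m(K)$ over all kernels of order $m$ equals $\kappa_m$.*

**Proof.** Every translate of $\mathcal E_m$ is orthogonal to $\mathcal V$. Inserting these translates in (8) gives $b_m(K)\ge\kappa_m$.

Conversely, fix a kernel $K_0$ of order $m$, for instance one with $\Phi_{K_0}=1$ near zero. Put $P_0=P_{K_0,m}$. For $q\in\mathcal V$, the function $K_0+(-1)^mq^{(m)}$ satisfies (8) with $P_0+q$. Its even part is a kernel of order $m$ with $b_m\le\|P_0+q\|_1$.

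By the Hahn–Banach theorem, $\inf_q\|P_0+q\|_1=\int P_0w$ for some $w$ which is orthogonal to $\mathcal V$ and satisfies $|w|\le1$. The function $f(t)=\int P_0(u)w(t+u)\,du$ is bounded and orthogonal to $\mathcal V$. So its Fourier transform vanishes in $(-1,1)$. Applying (8) to translates of an $m$-fold primitive of $w$, we get

$$f^{(m)}(t)=\int K_0(u)w(t+u)\,du-w(t)=-w(t).$$

Hence $\int P_0w=f(0)\le\kappa_m$. ∎

The following lemma shows that the data resolve every bandwidth of the form (7).

**Lemma 3.** *Under (4) and (7), $J(\psi_K)=o(h^{2r})$ for every $K\in\mathcal V$.*

**Proof.** It suffices to find some $\psi$ with $J(\psi)=o(h^{2r})$. Passing to subsequences, we may assume $\tau_n\to\tau_*\in[0,\infty]$.

*1. The case $\tau_*=0$.* Take the ordinary deconvolution kernel

$$\psi(t)=\frac1{2\pi h}\int e^{-is(t-x)/h}\,\Phi_K(s)\,e^{\sigma^2s^2/(2h^2)}\,ds.$$

The first term of (9) vanishes. For large $n$ we have $h\le\sigma$. Since $p\le1$, Parseval's identity bounds the second term by $C(nh)^{-1}(\sigma/h)^8e^{\sigma^2/h^2}$. By Lemma 1, $\sigma^2/h^2\sim\ell/c^2$. Thus

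$$h^{-2r}J(\psi)\le C(\sigma/h)^{2r+9}\exp(\sigma^2/h^2-\ell)\to0 .$$

*2. The case $\tau_*>0$: a subharmonic weight.* Now $1/\sigma\le C\sqrt\ell$ and $1/h\le C\ell$. Choose $\eta>0$ with $(1-2\eta)c>1$, and put

$$\varphi=\frac{1-2\eta}{\sigma^2}\,u_{\tau_*}\ \text{ if }\tau_*<\infty,\qquad \varphi=\frac{1-2\eta}{\sigma^2}\,\alpha_{\tau_n}G\ \text{ if }\tau_*=\infty.$$

In both cases $\varphi$ is a multiple of a fixed subharmonic function. By Lemma 1, its normal derivative at $x$ is asymptotic to $(1-2\eta)c/h$. Hence there is a fixed disc $D_x$ centered at $x$ such that, for large $n$,

$$\varphi(z)\ge|\operatorname{Im}z|/h\quad\text{on }D_x. \tag{18}$$

From (16) and (17) we also get, for large $n$,

$$\varphi\le C\sqrt d/h\ \text{ on }\{d\le1\},\qquad 0\le\varphi\le\frac{1-\eta}2\Bigl(\ell+\frac{d^2}{\sigma^2}\Bigr)\ \text{ on }\mathbb C. \tag{19}$$

*3. An entire function close to $K_h$ on $I$.* Fix $\chi\in C_c^\infty(D_x)$ with $\chi=1$ near $x$. The Paley–Wiener estimate gives, for every $j$,

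$$|K_h(z)|\le C_jh^{-1}(1+|z-x|/h)^{-j}e^{|\operatorname{Im}z|/h}.$$

By (18), therefore, $|\chi K_h|e^{-\varphi}\le C/h$ and $|K_h\bar\partial\chi|e^{-\varphi}=O(h^\infty)$.

We use Hörmander's theorem [9, Theorem 4.4.2]. For subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial w=f$ has a solution with

$$\int_{\mathbb C}|w|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|f|^2e^{-2\varphi},$$

provided the right side is finite. Apply this to $f=K_h\bar\partial\chi$. The right side is then $O(h^\infty)$, and $F=\chi K_h-w$ is entire.

On $\{d\le h^2\}$ we have $\varphi\le C$ by (19). So the entire function $F-K_h=(\chi-1)K_h-w$ has $L^2$-norm $O(h^\infty)$ on this set. Cauchy's estimates on discs of radius $h^2$ give

$$\max_I|(F-K_h)^{(j)}|=O(h^\infty),\qquad j=0,1,2. \tag{20}$$

Moreover, $\int|F|^2e^{-2\varphi}(1+|z|^2)^{-2}\le Ch^{-2}$. Use the mean value inequality on discs of radius $\sigma$, the bound (19), and $1+|z|^2\le C(1+d^2/\sigma^2)$. With $\nu=1-\eta/2$ this gives

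$$|F(z)|\le A\exp\Bigl(\frac{\nu\,d(z)^2}{2\sigma^2}\Bigr),\qquad A=\frac C{h\sigma}\,e^{(1-\eta)\ell/2}. \tag{21}$$

*4. Inversion of the convolution.* Let $Z,Z'$ be independent standard normal variables. Following the classical inversion formula for the Gauss transform, put

$$\psi_0(t)=EF(t+i\sigma Z)=\frac1{i\sigma\sqrt{2\pi}}\int_{\operatorname{Re}z=t}F(z)\,e^{(z-t)^2/(2\sigma^2)}\,dz.$$

For $\xi\in I$, rotational symmetry and the mean value property give

$$(\psi_0*\phi_\sigma)(\xi)=EF(\xi+\sigma Z'+i\sigma Z)=F(\xi).$$

The expectation converges absolutely by (21), since $\nu<1$. Take $\psi=\operatorname{Re}\psi_0$. By (20), the first term of (9) is $O(h^\infty)$.

By (21) we may move the line of integration to the midpoint between $t$ and the nearest point of $I$. This yields

$$|\psi(t)|\le CA\exp\bigl((1+\nu)d(t)^2/(8\sigma^2)\bigr).$$

Since $p(t)\le\exp(-d(t)^2/(2\sigma^2))$, we get $\psi^2p\le CA^2\exp(-(1-\nu)d^2/(4\sigma^2))$. Finally, $e^\ell\le Cn$. So the second term of (9) is at most

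$$CA^2/(n\sigma^4)\le C\ell^{5}e^{-\eta\ell}=o(h^{2r}).\qquad∎$$

It remains to show that oscillations slightly faster than $\Omega_n$ cannot be resolved.

**Lemma 4.** *Assume (1)–(4), $\varepsilon_i\sim N(0,v^2)$ and $\tau_n\to\tau_*\in[0,\infty]$. Let $0\le k<r$, $m=r-k$ and $0<\gamma<1$. For large $n$ there are $g_n\in W_r$ with*
$$|g_n^{(k)}(x)|\ge\gamma\kappa_mL\Omega_n^{-m}$$
*such that the total variation distance between the laws of the sample under $g_n$ and $-g_n$ tends to zero.*

**Proof.** Fix a small $\eta>0$.

*1. The form of $g_n$.* We shall construct a function $H$ on $I$ such that $H^{(r-1)}$ is $L$-Lipschitz and $H^{(j)}(0)=H^{(j)}(1)=0$ for $j<r$. For an interval $[a,a+\lambda]\subset I$ we then put

$$g_n(a+\lambda\xi)=\lambda^rH(\xi)\quad(\xi\in I),\qquad g_n=0\text{ elsewhere}.$$

On $[0,\pi]$, the function $\lambda^rH(\zeta(\theta))$ will agree with an odd function on $\mathbb R$ of the form

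$$f(\theta)=\sum_{l\in\mathbb Z,\ l\text{ odd}}c_l(\theta)\,e^{il\Theta(\theta)}. \tag{22}$$

The $c_l$ are trigonometric polynomials. The phase $\Theta$ is holomorphic in a simply connected domain $S\supset\mathbb R$, which is invariant under conjugation and under translation by $2\pi$. It is real on $\mathbb R$, and $e^{i\Theta}$ has period $2\pi$. There will also be a path $\Gamma$ in $S$, from some point $\theta_1$ to $\theta_1+2\pi$, on which

$$\operatorname{Im}\Theta\ge\frac{1+\eta}2\Bigl(\ell+\frac{\lambda^2d(\zeta)^2}{\sigma^2}\Bigr). \tag{23}$$

Let $\Lambda$ be the length of $\zeta(\Gamma)$, and let $B=\sum_l\sup|c_l|$, with suprema over $\mathbb R\cup\Gamma\cup\overline\Gamma$. Here $\overline\Gamma$ is the conjugate path. The last requirement is

$$B\to0,\qquad \lambda\Lambda B\,\sigma^{-r-1}\le\ell^{\,C}. \tag{24}$$

Since $|g_n|\le B$, we then have $\pm g_n\in W_r$ for large $n$.

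*2. These conditions make $\pm g_n$ indistinguishable.* The densities of one observation are

$$p_\pm(t,y)=\int_0^1\phi_\sigma(t-\xi)\,\phi_v(y\mp g_n(\xi))\,d\xi.$$

If $B\le v$, then $p_++p_-\ge2e^{-1/2}p(t)\phi_v(y)\ge p(t)\phi_v(y)$. Write

$$\|F\|_*^2=\int\frac{|F|^2}p,\qquad F_q(t)=\int\phi_\sigma(t-\xi)\,g_n(\xi)^q\,d\xi.$$

Expand $\phi_v(y\mp g_n)/\phi_v(y)$ in Hermite polynomials. The terms of even degree cancel in $p_+-p_-$. By orthogonality, the squared Hellinger distance satisfies

$$\mathcal H^2\le\iint\frac{(p_+-p_-)^2}{p(t)\phi_v(y)}\,dt\,dy=4\sum_{q\text{ odd}}\frac{\|F_q\|_*^2}{q!\,v^{2q}}. \tag{25}$$

For complex $z$ and real $\xi$ we have
$$\int\frac{|\phi_\sigma(t-z)|^2}{\phi_\sigma(t-\xi)}\,dt=e^{|z-\xi|^2/\sigma^2}.$$
Take a subinterval of $I$ of length $\min(\sigma,1)$ which contains the point nearest to $z$. Bound $p$ from below by the integral over this subinterval, and apply Jensen's inequality. This gives

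$$\|\phi_\sigma(\cdot-z)\|_*^2\le\frac C\sigma\,e^{(d(z)/\sigma+1)^2}\le\frac {C_\eta}\sigma\,e^{(1+\eta)d(z)^2/\sigma^2}. \tag{26}$$

For odd $q$ the function $f^q\zeta'$ is even. Therefore

$$F_q(t)=\frac\lambda2\int_{-\pi}^{\pi}\phi_\sigma\bigl(t-a-\lambda\zeta(\theta)\bigr)f(\theta)^q\,\zeta'(\theta)\,d\theta.$$

The power $f^q$ is again a series of the form (22), with odd $l$ only. The suprema of its coefficients add up to at most $B^q$.

Each term of the integrand is holomorphic and periodic in $S$. So we may integrate along $\Gamma$ when $l>0$ and along $\overline\Gamma$ when $l<0$. Using $d(a+\lambda z)\le\lambda d(z)$, (23) and (26), we obtain

$$\|F_q\|_*\le C\lambda\Lambda B^q\sigma^{-1/2}e^{-(1+\eta)\ell/2},$$

with $C$ independent of $q$. Insert this in (25), and recall that $n=e^\ell\sigma^{-2r-1}$. By (24),

$$n\mathcal H^2\le C(\lambda\Lambda B\sigma^{-r-1})^2e^{-\eta\ell}\to0.$$

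The total variation distance of the product laws is at most $(n\mathcal H^2)^{1/2}$.

*3. Construction for $\tau_*<\infty$.* Put $\tau=\tau_*$ if $\tau_*>0$, and $\tau=\eta$ if $\tau_*=0$. Take $D$ from Lemma 1, and let $S=\zeta^{-1}(D)$. In the variable $e^{i\theta}$, the preimage of $D$ is a ring domain containing the unit circle. The set $S$ is its universal cover, so $S$ is simply connected.

By reflection, $\operatorname{sign}(\operatorname{Im}\theta)\,u_\tau(\zeta(\theta))$ is harmonic in $S$. It is the imaginary part of a holomorphic function $\Psi$ with $\Psi(0)=0$. This function is odd and is real on $\mathbb R$. Also, $\Psi(\theta+2\pi)-\Psi(\theta)=2\pi\mu$ is a real constant.

Define $\Psi_0$ on $I$ by $\Psi_0(\zeta(\theta))=\Psi(\theta)$ for $0\le\theta\le\pi$. The Cauchy–Riemann equations give $\Psi_0'=\rho_\tau>0$ on $(0,1)$. In particular $\mu>0$. With $\omega(\xi)=\xi(1-\xi)$, the chain rule gives $|\Psi_0^{(j)}|\le C\omega^{-j}$ for $1\le j\le r$.

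The function $\omega^{r+1}\rho_\tau^r$ extends continuously to $I$ and is positive at $x$. By the Weierstrass approximation theorem there is a real polynomial $A$, divisible by $\omega^{r+1}$, with

$$|A|\rho_\tau^r\le1-\eta\ \text{ on }(0,1),\qquad A(x)\rho_\tau(x)^r\ge1-2\eta.$$

Let $\mathcal E$ be an odd translate of $\mathcal E_r$. Its Fourier series converges absolutely and has only odd frequencies. Choose $M\sim(1+2\eta)\ell/\tau$ such that $M\mu$ is an integer. Set

$$H=LM^{-r}A\cdot\mathcal E(M\Psi_0),\qquad\Theta=M\Psi.$$

Then (22) holds. For $j\le r$, differentiation gives, almost everywhere when $j=r$,

$$H^{(j)}=LM^{j-r}\Bigl(A\rho_\tau^j\,\mathcal E^{(j)}(M\Psi_0)+O(\omega^{r+1-j}/M)\Bigr).$$

Thus $|H^{(r)}|\le L$ for large $n$, and the lower derivatives vanish at $0$ and $1$. The function $|\mathcal E^{(k)}|$ takes the value $\kappa_m$ in every period. So there are points $x'=x'_n\to x$ with

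$$|H^{(k)}(x')|\ge(1-2\eta-o(1))\,\kappa_mL\,(M\rho_\tau(x))^{-m}.$$

If $\tau_*>0$, choose

$$\lambda=\min\Bigl(\frac x{x'},\frac{1-x}{1-x'}\Bigr)\to1,\qquad a=x-\lambda x'. \tag{27}$$

If $\tau_*=0$, choose $\lambda=\sqrt{\tau_n/\tau}\to0$ and again $a=x-\lambda x'$. In both cases $[a,a+\lambda]\subset I$ for large $n$, and

$$M\tau\sim(1+2\eta)\ell,\qquad M\sim(1+2\eta)\lambda^2/\sigma^2. \tag{28}$$

We have $u_\tau=Q_\tau$ on $\partial D$. Hence $D$ contains a smooth Jordan curve around $I$ on which $(1+2\eta)u_\tau\ge(1+\frac32\eta)Q_\tau$. One may take the image of a circle of radius close to one under a Riemann map onto $D$. Let $\Gamma$ be a lift of this curve to the upper half plane. Then (28) implies (23) for large $n$.

The length $\Lambda$ is fixed, and (28) gives $\lambda/\sigma\le C\sqrt\ell$ and $B\le C(\lambda/M)^r\le C(\sigma/\sqrt\ell)^r$. So (24) holds.

Finally, $g_n^{(k)}(x)=\lambda^mH^{(k)}(x')$. By (28) and Lemma 1,

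$$\frac{M\rho_\tau(x)}{\lambda\Omega_n}\to\begin{cases}1+2\eta&\text{if }\tau_*>0,\\ (1+2\eta)\rho_\eta(x)/\sqrt\eta&\text{if }\tau_*=0.\end{cases}$$

Both limits tend to $1$ as $\eta\to0$. This gives the required bound on $|g_n^{(k)}(x)|$ for small $\eta$.

*4. Construction for $\tau_*=\infty$.* Let $N=\lceil(1+2\eta)\ell/\log\tau_n\rceil$. Since $\tau_n\le C\ell$, we have $N/\sqrt\ell\to\infty$. Start from

$$f_0(\theta)=L\operatorname{sign}\sin N\theta=\sum_{l\text{ odd}}\frac{2L}{i\pi l}\,e^{ilN\theta}.$$

For $j=1,\dots,r$, let $f_j$ be the periodic primitive, with mean zero, of $\zeta'f_{j-1}$. The frequencies occurring at step $j$ are $lN+\nu$ with $l$ odd and $|\nu|\le j$. They are nonzero for $N>r$, so the primitives exist. Since $(lN+\nu)^{-1}=(lN)^{-1}(1+O(1/N))$, induction gives

$$f_j=\sum_{l\text{ odd}}\frac{2L}{i\pi l\,(ilN)^j}\bigl((\zeta')^j+e_{jl}\bigr)e^{ilN\theta}. \tag{29}$$

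Here $e_{jl}$ is a trigonometric polynomial of degree at most $j$, with coefficients $O(1/N)$ uniformly in $l$.

Every $f_j$ is odd. For $j\ge1$ it is continuous and periodic, so it vanishes at $0$ and $\pi$. Define $H(\zeta(\theta))=f_r(\theta)$ for $0\le\theta\le\pi$. Then $H^{(j)}(\zeta(\theta))=f_{r-j}(\theta)$. Thus $|H^{(r)}|=L$ almost everywhere, and the boundary conditions hold. By (29), condition (22) holds with $\Theta=N\theta$ and $S=\mathbb C$.

On $[0,\pi]$ we have $\zeta'=\sqrt{\zeta(1-\zeta)}$, and (29) gives

$$H^{(k)}(\zeta(\theta))=LN^{-m}\bigl(\zeta'(\theta)^m\,\mathcal E_m(N\theta)+O(1/N)\bigr).$$

Choose $x'=\zeta(\theta')\to x$ with $|\mathcal E_m(N\theta')|=\kappa_m$, and define $\lambda$ and $a$ by (27). By Lemma 1,

$$|g_n^{(k)}(x)|\sim\kappa_mL\Bigl(\frac{\sqrt{x(1-x)}}N\Bigr)^m\sim(1+2\eta)^{-m}\kappa_mL\Omega_n^{-m}.$$

For small $\eta$ this is the required bound.

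Let $\Gamma=[-\pi,\pi]+is$ with $e^{2s}=\tau_n/\log\tau_n$. On $\Gamma$ we have $\operatorname{Im}\Theta=Ns\sim(1+2\eta)\ell/2$. By (16) we also have $d(\zeta)^2/\sigma^2\le\ell/\log\tau_n=o(\ell)$ there. So (23) holds.

Further, $e^s\le C\sqrt\ell$. Hence $\Lambda\le C\sqrt\ell$, and (29) gives $B\le C(e^s/N)^r\to0$. Since $1/\sigma\le\sqrt\ell$ for large $n$, (24) holds as well. ∎
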